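# Fast Block-Sparse Bayesian Learning Attains the Oracle Error for Gaussian Dictionaries and Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-sparse Bayesian learning (BSBL) maximizes a non-concave evidence, yet its fast implementation is observed to match an oracle estimator. We analyze this behavior for a real i.i.d. Gaussian $N\times M$ dictionary with bounded $M/N$ and white Gaussian noise of unknown variance. The weights are arbitrary and deterministic, with at most $\delta N$ entries in active blocks, $\delta<1$. The block size must exceed a constant that depends neither on the problem size nor on the signal-to-noise ratio (SNR).

We prove that, with probability exponentially close to one, *every* coordinate-wise maximum of the evidence attains the error of an oracle that knows all block energies, up to an arbitrarily small fraction of the noise energy. The noise variance must be one of the coordinates that are maximized globally. Indeed, at bounded SNR and with enough inactive blocks, the evidence has exponentially many local maxima at which the noise estimate collapses and the signal is lost. We also give a test that certifies fixed points of the existing algorithms.

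With a pruning threshold, the guarantee extends to unbounded $M/N$ for block sizes above a constant times $\ln(2+M/N)$. The resulting algorithm stops after a number of updates that is logarithmic in the SNR.

## I. Introduction

Sparse Bayesian learning (SBL) assigns a variance to each weight of a linear model and estimates these variances by maximizing the marginal likelihood, or evidence [1]. In BSBL, the weights of a block share one variance [2]. Expectation-maximization (EM) and variational implementations converge slowly, which has led to fast schemes that optimize one variance at a time [3], [4].

Möderl et al. [5] derive such a scheme for blocks, called F-BSBL, and identify it with coordinate ascent on the evidence. They point out that the update of a block can have several stable fixed points. Nevertheless, in their experiments with Gaussian dictionaries, F-BSBL is practically indistinguishable from an estimator that is given the support. This raises the question of whether the points at which the algorithm can stop are necessarily good.

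Existing analyses do not answer this question. Noiseless global and local optima of SBL are studied in [6], and the error of the estimator in orthogonal and large-sample settings in [7]. Hill climbing in linear covariance models is analyzed in [8] when there are more independent observation vectors than dimensions, whereas BSBL has a single one. For Gaussian dictionaries, [9] treats one variance shared by all weights. The closest work is [10], which derives large-system relations for classical SBL along stationary branches that are assumed to be regular. It permits several branches and does not show that they are accurate.

Among other methods, approximate message passing with block James–Stein shrinkage is known to approach the optimal number of measurements as the block size grows [11]. Our concern is whether evidence maximization does so, wherever its optimization ends.

### Contribution

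The following results concern real i.i.d. Gaussian dictionaries, uncorrelated priors within the blocks, and a sparsity ratio bounded away from one. The first three assume bounded $M/N$.

- For long blocks, all stationary points that pass a computable regularity test attain the oracle error (Theorem 1). This applies to fixed points of the algorithms in [5] (Corollary 1).
- The test cannot be omitted. At bounded SNR and with enough inactive blocks, there are exponentially many useless local maxima for every fixed block size (Theorem 2).
- For long blocks, global maximization over the noise variance removes all of them. Every coordinate-wise maximum attains the oracle error, uniformly in the SNR and in the block amplitudes (Theorem 3). This is our main result.
- With pruning, a block size above a constant times $\ln(2+M/N)$ suffices for any $M$, and the number of updates is bounded (Theorem 4).

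The constants in the block size conditions are large and not made explicit. In particular, we make no claim for the block size $10$ simulated in [5].

## II. The BSBL Framework and the Oracle

### A. System Model

We observe $y=\Phi x+v\in\mathbb R^N$, where $\Phi=[\Phi_1\cdots\Phi_K]$ has $K$ blocks of $d$ columns and $M=Kd$. We assume the following.

- **(A1)** The entries of $\Phi$ are i.i.d. $\mathrm N(0,1/N)$. The noise is $v=\sigma w$, where $w\sim\mathrm N(0,I)$ is independent of $\Phi$ and $\sigma>0$ is unknown.
- **(A2)** The vector $x$ is deterministic. Its nonzero blocks form a set $S$ of size $k\ge1$, and $kd\le\delta N$ for a fixed $\delta<1$.
- **(A3)** $M\le\alpha N$ for a fixed $\alpha\geq 1$. This assumption is dropped in Section V.

We write $\mathrm{SNR}=\|x\|^2/(N\sigma^2)$ and $\langle f\rangle=\frac dN\sum_{i=1}^Kf_i$. The positive and negative parts of $f$ are $f_+$ and $f_-$.

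A statement holds *for long blocks* if there are $d_{\min}$ and $b>0$ such that it holds with probability at least $1-e^{-bN}$ whenever $d\ge d_{\min}$. These two numbers may depend only on $\alpha$, $\delta$ and the constants fixed in the statement. Since $N\ge d$ and $K\le\alpha N/d$, any $e^{O(K)}$ events of probability $e^{-\Omega(N)}$ can be excluded for long blocks.

We often use this together with the following fact [12, Theorem II.13]. With probability at least $1-2e^{-Nt^2/2}$, the singular values of $m$ fixed columns of $\Phi$ lie in
$$\big[\,|1-\sqrt{m/N}|-t,\ 1+\sqrt{m/N}+t\,\big].\tag{1}$$
In particular, $\|\Phi\|=O(1)$ under (A3).

### B. Evidence and Update Rules

We work with variances and treat the noise as block $0$. Thus $\Phi_0=I_N$, $d_0=N$, and $d_i=d$ for $i\ge1$. For $\theta\in\mathbb R_+^{K+1}$, let
$$C=\sum_{i=0}^K\theta_i\Phi_i\Phi_i^{\mathsf T},\qquad L(\theta)=\ln\det C+y^{\mathsf T}C^{-1}y .$$
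We consider only $\theta$ with $C\succ0$ and set $L=\infty$ elsewhere. Maximizing the evidence means minimizing $L$.

With $u=C^{-1}y$, the estimate of block $i$ is $\hat x_i=\theta_i\Phi_i^{\mathsf T}u$. Define
$$G_i=\Phi_i^{\mathsf T}C^{-1}\Phi_i,\qquad P_i=\operatorname{tr}G_i,\qquad Q_i=\|\Phi_i^{\mathsf T}u\|^2,\qquad\bar\tau=N/P_0 .$$
Then $\partial L/\partial\theta_i=P_i-Q_i$ and
$$\theta_iG_i\preceq I,\qquad\sum_{i=0}^K\theta_iP_i=N,\qquad\sum_{i=0}^K\theta_iQ_i=y^{\mathsf T}C^{-1}y.\tag{2}$$

Give the precision $z=1/\theta_i$ the improper density $z^{c_i-1}$, with $c_i=c\ge0$ for $i\ge1$. The variational updates of [5] then read
$$\theta_i\leftarrow\theta_i\,\frac{d_i+\psi_i}{d_i+2c_i},\qquad\psi_i=\theta_i(Q_i-P_i).\tag{3}$$
For $c=c_0=0$ this is EM. F-BSBL replaces (3) by its limit for $i\ge1$, but takes only a single step for $i=0$.

**Definition 1.** A vector $\theta$ is

- *$\kappa$-regular* if $\lambda_{\min}(C)\ge\kappa\bar\tau$;
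- *$\eta$-stationary* if $\sum_{i=0}^K\big[\theta_i|Q_i-P_i|+\bar\tau(Q_i-P_i)_+\big]\le\eta N$;
- a *$\gamma$-coordinate-wise maximum* if, for each $i=0,\dots,K$, no change of $\theta_i$ alone lowers $L$ by more than $\gamma d_i$.

Every local maximum of the evidence is $0$-stationary.

### C. The Oracle Error

Define the convex, decreasing function
$$F_\theta(\tau)=\frac{\theta_0}{\tau}+\Big\langle\frac{\theta}{\theta+\tau}\Big\rangle .$$
For $\theta_0>0$, let $\tau(\theta)$ be the solution of $F_\theta(\tau)=1$. It is continuous and increasing in each $\theta_i$.

The true energies are $a_0=\sigma^2$ and $a_i=\|x_i\|^2/d$. With $\tau_*=\tau(a)$, we have $\sigma^2\le\tau_*\le\sigma^2/(1-kd/N)$. Our benchmark is
$$\mathrm{MSE}_*=N(\tau_*-\sigma^2)\le N\sigma^2\frac{kd}{N-kd}.\tag{4}$$
We show below that, for long blocks, this approximates the error of the estimator that uses $\theta=a$. It is smaller than the expected error $N\sigma^2kd/(N-kd-1)$ of least squares on $S$, which is the oracle of [5].

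**Definition 2.** A vector $\theta$ is *$\varepsilon$-accurate* if
$$\big|\|\hat x-x\|^2-\mathrm{MSE}_*\big|\le\varepsilon N\sigma^2,\qquad|\theta_0-\sigma^2|\le\varepsilon\sigma^2,\qquad\Big\langle\frac{|\theta-a|}{\theta+\sigma^2}\Big\rangle\le\varepsilon .$$

Rotating the coordinates within a block changes neither the law of $\Phi$, nor $L$, nor the error. We therefore assume that only the first entry of each $x_i$, $i\in S$, is nonzero, and call the corresponding $k$ columns the *signal columns*. Let $\Pi$ project onto their coordinates. Let $\Phi_\circ$ and $C_\circ$ be $\Phi$ and $C$ with these columns omitted. Note that $\Phi_\circ$ is independent of $y$.

## III. Regular Fixed Points

The following lemma describes the statistics used by BSBL. It holds simultaneously for all $\theta$ in a set that includes arbitrarily large block variances, so it applies to any data-dependent choice in that set.

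For $\theta_0>0$, write $\tau=\tau(\theta)$, $s=\theta_0/\tau$ and, for $i\geq1$,
$$p_i=\frac{\theta_i}{\theta_i+\tau},\qquad\xi_i=(\theta_i+\tau)\Phi_i^{\mathsf T}u-x_i .$$
Since $s+\langle p\rangle=1$, we can define
$$\omega=s+\langle p(1-p)\rangle=1-\langle p^2\rangle,\qquad\nu=\frac{\sigma^2+\langle(1-p)^2a\rangle}{\omega}.\tag{5}$$

**Lemma 1.** *Assume (A1)–(A3) and fix $s_0,\varepsilon>0$. For long blocks, every $\theta$ with $s\ge s_0$ satisfies*

*(a)* $\ \sum_{i\ge1}|(\theta_i+\tau)P_i-d|+|\tau P_0-N|\le\varepsilon N$;

*(b)* $\ \sum_{i\ge1}\big|\|\xi_i\|^2-d\nu\big|+\|\Pi\xi\|^2+|\tau^2Q_0-N\nu|\le\varepsilon N\nu$;

*(c)* $\ |\tau\,e^{\mathsf T}C_\circ^{-1}e-N\zeta|\le\varepsilon N\zeta$ *for all $h=\Pi h$, where $e=\Phi h+v$ and $\zeta=\sigma^2+\|h\|^2/N$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Assume (A1)–(A3). For each $\varepsilon>0$ there is $\eta=\eta(\alpha,\delta,\varepsilon)>0$ with the following property. For any fixed $\kappa>0$ and for long blocks, every $\kappa$-regular, $\eta$-stationary $\theta$ is $\varepsilon$-accurate.*

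*Proof. Case I, $s\ge s_0$ for an arbitrary fixed $s_0>0$.* This case does not use regularity. Its $O(\cdot)$ constants depend only on $\alpha$ and $\delta$. Apply Lemma 1 with accuracy $\eta^2$, and put
$$g=1-\frac\nu\tau,\qquad E_i=\frac{a_i-\theta_i}{\theta_i+\tau},\qquad\Delta_i=E_i-g(1-p_i),\qquad h_i=(1-p_i)x_i .$$

We have $(\theta_i+\tau)Q_i=\|x_i+\xi_i\|^2/(\theta_i+\tau)$. The absolute values of the cross terms sum to at most $2\|h\|\|\Pi\xi\|/\tau$, and $\|h\|^2\le N\nu$. Lemma 1 therefore gives $\bar\tau/\tau=1+O(\eta)$ and
$$\sum_{i\ge1}\big|(\theta_i+\tau)(Q_i-P_i)-d\Delta_i\big|+\big|\tau(Q_0-P_0)+Ng\big|=O(\eta)N\Big(1+\frac\nu\tau\Big).$$
Stationarity in $\theta_0$ first yields $\nu/\tau\le1+O(\eta)$. The full stationarity condition then yields
$$\langle\Delta_+\rangle+\langle p|\Delta|\rangle+g_-+s|g|=O(\eta).\tag{6}$$

For $i\notin S$ we have $\Delta_i=(1-g)(1-p_i)-1$. These blocks contribute at least $1-s-\delta$ to $\langle p\rangle$. Hence (6) implies $1-s-\delta\le\langle p(1-p)\rangle+O(\eta)$, that is,
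$$\omega\ge1-\delta-O(\eta).\tag{7}$$
Rearranging (5) gives the identity
$$s=\frac{\sigma^2}{\tau}+g\omega+\langle(1-p)E\rangle.\tag{8}$$

Both $p_i$ and $|\Delta_i|+g_-$ bound $(E_i)_-$. Thus $\langle E_-^2\rangle=O(\eta)$ and $\langle E_-\rangle=O(\eta^{1/2})$. By (8), $g\omega\le s+O(\eta^{1/2})$. Multiplying by $g_+\le1$ and using (6) and (7), we find $|g|=O(\eta^{1/4})$. Then (6) and (8) give
$$\langle|E|\rangle+\frac{|\theta_0-\sigma^2|}{\tau}=O(\eta^{1/4}).\tag{9}$$

Since $|a_i/(a_i+\tau)-p_i|\le|E_i|$, it follows that $F_a(\tau)=1+O(\eta^{1/4})$. Both terms of $F_a$ are decreasing, so
$$|F_a(\tau)-1|\ge\sigma^2\Big|\frac1\tau-\frac1{\tau_*}\Big|\ge(1-\delta)\Big|\frac{\tau_*}{\tau}-1\Big| .$$
Hence $\tau$ and $\nu$ both equal $\tau_*(1+O(\eta^{1/4}))$.

Finally, $\hat x_i-x_i=p_i\xi_i-h_i$. Lemma 1(b) and (5) give
$$\|\hat x-x\|^2=N\nu\langle p^2\rangle+\|h\|^2+O(\eta)N\nu=N(\nu-\sigma^2)+O(\eta)N\nu.\tag{10}$$
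Because $\tau_*\le\sigma^2/(1-\delta)$, (9) and (10) show that $\theta$ is $O(\eta^{1/4})$-accurate.

*Case II, general $\kappa$-regular $\theta$.* Obtain $\theta'$ by adding $\beta\bar\tau$ to $\theta_0$, where $\beta>0$ is small in terms of $\kappa$ and $\eta$. Primes denote quantities at $\theta'$. Regularity gives
$$C\preceq C'\preceq(1+\beta/\kappa)C,\qquad\|C^{1/2}(u'-u)\|\le(\beta/\kappa)\|C^{1/2}u\| .$$
Moreover, $\|C^{1/2}u\|^2\le2N$ by (2), and $\sum_{i\geq0}(\theta_i+\bar\tau)\Phi_i\Phi_i^{\mathsf T}\preceq O(1/\kappa)\,C$. The sum that defines stationarity therefore changes by $O(\beta N/\kappa^2)$, so $\theta'$ is $2\eta$-stationary. Also, $\theta_0'P_0'\ge\beta N/2$.

We claim that $s'\ge\beta/8$. Otherwise, scale down the block variances of $\theta'$ until $s'=\beta/8$. This can only increase $\theta'_0P'_0$, yet Lemma 1(a) bounds the result by $\beta N/4$.

Thus Case I applies to $\theta'$ and gives $\theta_0'\ge(1-\delta)\tau'/4$. Since $\bar\tau\le\bar\tau'\le2\tau'$, we obtain
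$$\theta_0\ge(1-\delta)\tau'/8\ge(1-\delta)\tau(\theta)/8 .$$
Hence Case I applies to $\theta$ itself. ∎

We now apply the theorem to (3). Consider a fixed point with $\theta_0>0$. For $c=0$, call it *settled* if $Q_i\le P_i$ for all pruned blocks. For $c>0$, call it settled if each active block is at a locally stable fixed point of its own update, and the update of each pruned block has no positive fixed point. The latter is the pruning rule of the initial sweeps in [5]. Some condition on pruned blocks is needed, because (3) never revives them.

**Corollary 1.** *Assume (A1)–(A3). Fix $c\ge0$, $\varepsilon>0$ and $0<\kappa\le\eta/2$, with $\eta<1$ from Theorem 1. For long blocks, the following hold.*

1. *If $c_0=0$, every settled fixed point with $\theta_0\operatorname{tr}C^{-1}\ge\kappa N$ is $\varepsilon$-accurate.*
2. *If $c_0=-\kappa N/2$, every settled fixed point is $\varepsilon$-accurate.*

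*Proof.* We have $\psi_0=2c_0$. In both cases, $Q_0\le P_0$ and $\theta_0P_0\ge\kappa N$, so $\theta$ is $\kappa$-regular. Furthermore, $\sum_i|\psi_i|\le\kappa N+2cK$. We next show that
$$(Q_i-P_i)_+^2\le16c\,\|G_i\|Q_i,\qquad i\ge1.\tag{11}$$

This is clear for $c=0$, so let $c>0$. Increasing $\theta_i$ by $t$ does not increase $P_i$, and it leaves $Q_i$ at least $(1-2t\|G_i\|)$ times its former value.

- For an active block, stability implies $\partial\psi_i/\partial\theta_i\le0$. Hence $Q_i-P_i\le2\theta_i\|G_i\|Q_i$, and (11) follows from $\psi_i=2c$.
- For a pruned block, $\psi_i$ never reaches $2c$. Hence $t(Q_i-P_i)-2t^2\|G_i\|Q_i<2c$ for all $t>0$. Maximizing over $t$ gives (11).

Now $\bar\tau\|G_i\|\le\|\Phi\|^2/\kappa$ and $\bar\tau\sum_{i\ge1}Q_i\le\|\Phi\|^2N$. By (11) and the Cauchy–Schwarz inequality,
$$\bar\tau\sum_i(Q_i-P_i)_+=O\big(N\sqrt{c/(\kappa d)}\big).$$
Thus $\theta$ is $\eta$-stationary for large $d$, and Theorem 1 applies. ∎

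*Discussion of Theorem 1.* At $\theta=a$, identity (8) gives $\nu=\tau_*$. Equation (10), which uses only Lemma 1, then confirms the interpretation of (4). If $kd\ge\delta'N$, an $\varepsilon$-accurate estimate has at most $1+\varepsilon/\delta'$ times the expected error of least squares on the true support. Part 1 of Corollary 1 is a test that can be run on a fixed point of the unmodified algorithms. Part 2 makes the test unnecessary by replacing the denominator $N$ of the noise update with $(1-\kappa)N$.

## IV. Local and Coordinate-Wise Maxima

### A. Collapse of the Noise Estimate

Long blocks alone do not remove bad local maxima.

**Theorem 2.** *Assume (A1)–(A3). Fix $d\ge1$ and $\mu>0$, let $(K-k)d\ge(1+\mu)N$, and let the SNR be bounded. With probability tending to one as $N\to\infty$, the evidence has $e^{\Omega(N)}$ local maxima on $\mathbb R_+^{K+1}$ at which*
$$\theta_0\le\sigma^2/N\qquad\text{and}\qquad\|\hat x-x\|\ge\|x\|-\sigma/N .$$

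*Proof.* See Appendix C. ∎

At these points, inactive blocks with slightly fewer than $N$ columns almost interpolate $y$. A few tiny eigenvalues of $C$ then make it costly to increase any of the remaining variances.

### B. Why Does a Global Noise Update Help?

A finite increase of the noise variance pays only the logarithms of the tiny eigenvalues. The next lemma shows that their total is small for every model that fits the data. It requires no lower bound on $\lambda_{\min}(C)$.

**Lemma 2.** *Assume (A1)–(A3). For each $\varepsilon>0$ there is $\beta=\beta(\alpha,\varepsilon)\in(0,1)$ such that, for long blocks, every $\theta$ with $y^{\mathsf T}C^{-1}y\le2N$ satisfies*
$$\ln\det(I+\beta\zeta C^{-1})\le\varepsilon N,\qquad\text{where }\ \zeta=\sigma^2+\|\Pi(x-\hat x)\|^2/N .$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Assume (A1)–(A3). For each $\varepsilon>0$ there is $\gamma=\gamma(\alpha,\delta,\varepsilon)>0$ such that, for long blocks, every $\gamma$-coordinate-wise maximum of the evidence is $\varepsilon$-accurate. In particular, this holds for every exact coordinate-wise maximum and every global maximum.*

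*Proof. Step 1, derivatives.* With $f=\Phi_i^{\mathsf T}u$, adding $t$ to $\theta_i$ changes $L$ by
$$\ln\det(I+tG_i)-t\,f^{\mathsf T}(I+tG_i)^{-1}f.\tag{12}$$
Take $t=\sqrt\gamma\,(\theta_i+\lambda_{\min}(C))$ if $Q_i\ge P_i$, and $t=-\sqrt\gamma\,\theta_i$ otherwise. Then $\|tG_i\|=O(\sqrt\gamma)$, so $|t|P_i=O(\sqrt\gamma)d_i$ and (12) is at most $-|t||Q_i-P_i|+O(\sqrt\gamma)|t|Q_i$. Since (12) is at least $-\gamma d_i$, we obtain
$$\theta_i|Q_i-P_i|+\lambda_{\min}(C)(Q_i-P_i)_+=O(\sqrt\gamma)\,d_i.\tag{13}$$
The constant depends only on a bound for $\|\Phi_i\|$.

It remains to prove $\kappa$-regularity, for all sufficiently small $\gamma$, with a constant $\kappa=\kappa(\alpha,\delta)>0$. Then (13) gives $O(\sqrt\gamma/\kappa)$-stationarity, and Theorem 1 applies.

We will use only (13) and the fact that raising $\theta_0$ lowers $L$ by at most $2\gamma N$. Both persist under a sufficiently small increase of $\theta_0$. By continuity, we may therefore assume $\theta_0>0$.

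*Step 2, raising the noise variance.* Let $h=\Pi(x-\hat x)$, $e=\Phi h+v$ and $\zeta=\sigma^2+\|h\|^2/N$. From $y=Cu=C_\circ u+\Phi\Pi\hat x$ we get $C_\circ u=e$.

By (2) and (13), $u^{\mathsf T}Cu=N(1+O(\sqrt\gamma))$ and
$$u^{\mathsf T}(C-C_\circ)u\le\sum_{i\in S}\theta_iQ_i\le\big(\delta+O(\sqrt\gamma)\big)N .$$
Therefore
$$(1-\delta)N/2\le e^{\mathsf T}C_\circ^{-1}e\le2N.\tag{14}$$

Write $y=(C-C_\circ)u+e$. The map $(y,C)\mapsto y^{\mathsf T}C^{-1}y=\max_z(2z^{\mathsf T}y-z^{\mathsf T}Cz)$ is subadditive, so
$$y^{\mathsf T}(C+tI)^{-1}y\le u^{\mathsf T}(C-C_\circ)u+e^{\mathsf T}(C_\circ+tI)^{-1}e .$$
Thus raising $\theta_0$ by $t$ changes $L$ by at most
$$\ln\det(I+tC^{-1})+e^{\mathsf T}(C_\circ+tI)^{-1}e-e^{\mathsf T}C_\circ^{-1}e .$$
Take $\beta$ from Lemma 2 with accuracy $(1-\delta)/8$, and let $\gamma\le(1-\delta)/16$. Since the change is at least $-2\gamma N$, we conclude that
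$$e^{\mathsf T}(C_\circ+\beta\zeta I)^{-1}e\ge(1-\delta)N/4.\tag{15}$$

*Step 3, regularity.* Put $R=8/(1-\delta)$ and $\beta_0=\beta/(64R^2)$. Apply Lemma 1 with $s_0=\beta_0/R$ and accuracy $1/2$. Let $\tau_0\le\tau_1$ be the values of $\tau(\cdot)$ after raising $\theta_0$ by $\beta_0\zeta$ and by $\beta\zeta$, respectively.

We claim that $\tau_1\le R\zeta$. Otherwise, scale $\theta$ down, keeping $e$ and the added variance $\beta\zeta$ fixed, until $\tau_1=R\zeta$. This increases the left side of (15). But Lemma 1(c) bounds the result by $3N/(2R)$, contradicting (15).

Lemma 1(c) now applies at $\tau_0$ as well. Together with (14), it gives $\tau_0\ge\zeta/4$. Consequently,
$$F_\theta(R\zeta)\le F_\theta(\tau_1)\le1-\beta/R,\qquad F_\theta(\zeta/4)\ge F_\theta(\tau_0)\ge1-4\beta_0 .$$
By convexity,
$$F_\theta(\zeta/8)\ge F_\theta(\zeta/4)+\frac{F_\theta(\zeta/4)-F_\theta(R\zeta)}{8R}\ge1+3\beta_0 .$$

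Hence either $\theta_0\ge\beta_0\zeta/8$, or the blocks with $\theta_i\ge\beta_0\zeta/(8\alpha)$ have at least $(1+\beta_0)N$ columns. In the second case we use (1), uniformly over all sets of blocks. In both cases, $\lambda_{\min}(C)=\Omega(\zeta)$.

Finally, Lemma 1(a) gives $\bar\tau\le N/\operatorname{tr}(C+\beta\zeta I)^{-1}\le2R\zeta$. This proves regularity. ∎

## V. An Algorithm for Large Dictionaries

Theorem 3 suggests giving the noise variance a fast, global update. We combine this with pruning. Let $T=\{i\ge1:\theta_i>0\}$ be the set of active blocks, and define
$$L_\chi(\theta)=L(\theta)+\chi d\,|T| .$$

> **Algorithm 1: F-BSBL with global updates**
>
> **Input:** $y$, $\Phi$, pruning threshold $\chi$, tolerance $\gamma$.
>
> 1. Set $\theta_0=\|y\|^2/(2N)$ and $\theta_i=0$ for $i\ge1$.
> 2. For $i=1,\dots,K$ and then $i=0$, minimize $L_\chi$ globally over $\theta_i\ge0$. Accept the minimizer if it lowers $L_\chi$ by more than $\gamma d_i$.
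> 3. Repeat Step 2 until no update is accepted.
>
> **Output:** $\theta$ and $\hat x$.

**Theorem 4.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. There are $\chi,\gamma,b,B>0$, depending only on $\delta$ and $\varepsilon$, such that for $d\ge B\ln(2+M/N)$ the following hold with probability at least $1-e^{-bN}$.*

1. *Every $\theta$ at which Step 2 accepts no update is $\varepsilon$-accurate and has $|T\setminus S|\le\varepsilon N/d$.*
2. *Algorithm 1 stops after at most $B(N/d)\ln(2+\mathrm{SNR})$ accepted updates.*

*Proof.* There are $\exp\{O(N/d)\ln(2+M/N)\}$ sets of $O(N/d)$ blocks. For large $B$, we may therefore apply (1), Lemma 2 and Theorem 3 to all of them simultaneously. Choose $\chi\le1$ so that Theorem 3 holds with $\alpha=2$ and tolerance $2\chi$. Let $\gamma\le\chi/2$ be sufficiently small.

Sort the blocks by decreasing variance into groups $J_1,J_2,\dots$ of $n=\lceil4N/d\rceil$ blocks each. The last group may be incomplete. By (1), every group has norm at most $4$, and every complete group has smallest singular value at least $1/2$. Let $\mu$ be the sum of the smallest variances of the complete groups. Then
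$$C\succeq\frac\mu4I,\qquad\sum_{i\ge1,\ i\notin J_1}\theta_i\Phi_i\Phi_i^{\mathsf T}\preceq16\mu I,\qquad\theta_i\le\frac\mu l\ \ \text{for }i\in J_{l+1}.\tag{16}$$

*Part 1.* By (16), all blocks after the first $128n$ satisfy $\|\theta_iG_i\|\le1/2$. By (12), removing an active block with $\|\theta_iG_i\|\le1/2$ raises $L$ by at most $2\theta_iQ_i$. The removal is not accepted, so $\theta_iQ_i\ge\chi d/4$. Inequality (13) holds for active blocks and gives $\theta_iP_i\ge\chi d/8$.

It follows from (2) that $|T|d\le\alpha'N$ with $\alpha'=640+8/\chi$. It also follows that every active block has $\|\theta_iG_i\|\ge\chi/8$, and hence $\theta_i\ge\chi\theta_0/128$.

Now consider the dictionary $\Phi_T$, and regard the true blocks outside $T$ as noise. For each fixed $T$, this noise is white, Gaussian and independent of $\Phi_T$. Its total variance is $\sigma_T^2=\sigma^2+\|x_{S\setminus T}\|^2/N$. The proofs above use $k\ge1$ only to ensure $N\ge d$, so they also cover $T\cap S=\emptyset$.

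The vector $\theta$ is a $\gamma$-coordinate-wise maximum of this smaller problem. Apply Theorem 3 with $\alpha'$ and accuracy $\varepsilon\chi/257$. It gives $\theta_0\ge\sigma_T^2/2$, so each $i\in T\setminus S$ satisfies $\theta_i/(\theta_i+\sigma_T^2)\ge\chi/257$. The last condition of Definition 2 then yields $|T\setminus S|\le\varepsilon N/d$.

Thus $\Phi_{T\cup S}$ has at most $2N$ columns, and $\theta$ is a $2\chi$-coordinate-wise maximum for this dictionary. A second application of Theorem 3 proves Part 1.

*Part 2.* For any $\theta$, replace the blocks outside $J_1$ by $16\mu I$. By (16), the resulting covariance lies between $C$ and $65C$, so $L$ increases by at most $N\ln65$. Next, rescale all variances so that $y^{\mathsf T}C^{-1}y=N$. This does not increase $L$.

Lemma 2 for the dictionary $\Phi_{J_1\cup S}$ now gives $\ln\det C\ge N\ln(\beta\sigma^2)-N$. Hence $L_\chi\ge N\ln\sigma^2-O(N)$ everywhere.

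With probability $1-e^{-\Omega(N)}$, the initial value is at most $N\ln\big(\sigma^2(1+\mathrm{SNR})\big)+2N$. Each accepted update lowers $L_\chi$ by at least $\gamma d$, which proves Part 2. ∎

*Computational Complexity.* After diagonalizing $G_i$, the stationary points of (12) are roots of a polynomial of degree at most $2d_i-1$. For $i\ge1$ these are the roots computed in [5] under Jeffreys' prior. A global update compares the values at these roots and at $\theta_i=0$. The noise update adds one eigendecomposition and one scalar root search per sweep. The number of sweeps is at most one more than the number of accepted updates.

## VI. Conclusion

For real i.i.d. Gaussian dictionaries of bounded aspect ratio and long blocks, every coordinate-wise maximum of the BSBL evidence attains the oracle error, up to a small fraction of the noise energy. This holds for any sparsity ratio bounded away from one and uniformly in the SNR. Local maxima do not share this property, and the global update of the noise variance is what separates the two.

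We have not shown that the trajectory of the original F-BSBL avoids the bad maxima. Corollary 1 only certifies its fixed points afterwards. Other open questions concern explicit block sizes, intra-block correlation, and the Kronecker dictionaries of array processing.

## Appendix

### A. Proof of Lemma 1

The statements are invariant under scaling of $\theta$, so let $\tau=1$. Then $\theta$ is determined by $p\in[0,1)^K$, with $s=1-\langle p\rangle\ge s_0$. Constants in this proof may depend on $s_0$.

Put $A=\operatorname{diag}(p)\otimes I_d$ and $W=s(I-A)+\Phi^{\mathsf T}\Phi A$. For $h=\Pi h$ and $e=\Phi h+\sigma w$, consider the linear system
$$su=e-\Phi A\xi,\qquad\Phi^{\mathsf T}u=h+(I-A)\xi.\tag{17}$$
It implies $W\xi=\Phi^{\mathsf T}e-sh$. The vectors $u$ and $\xi$ of the lemma solve it for $h=(I-A)x$, and then $\nu=\zeta/\omega$.

By linearity, it suffices to treat all $(h/\sqrt N,\sigma)$ on the unit sphere of $\mathbb R^{k+1}$, with $\zeta=1$ and $\nu=1/\omega$. Let $Z$ be the sum of the left sides of (a)–(c), divided by $N$.

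*Step 1, stability.* Let $\mathcal G$ be the event that

- $\|\Phi\|\le2+\sqrt\alpha$ and $\|w\|\le2\sqrt N$, and
- every set of blocks with at most $(1-s_0/2)N$ columns has smallest singular value at least $s_0/8$.

By (1), $\mathcal G$ holds for long blocks. We show that $\|W^{-1}\|=O(1)$ on $\mathcal G$.

Let $r$ be a unit vector with $\|Wr\|=t\le1$. Then $\|\Phi Ar\|^2\le r^{\mathsf T}AWr\le t$. Hence $\|(I-A)r\|$ and $\|\Phi r\|$ are $O(\sqrt t)$. The set $U=\{i:p_i>1-s_0/2\}$ has at most $(1-s_0/2)N$ columns. We get $\|r_{U^c}\|=O(\sqrt t)$, and then $\|r_U\|=O(\sqrt t)$. Thus $t=\Omega(1)$.

The same argument applies to the matrix $W_\circ$ formed from $\Phi_\circ$. Moreover,
$$W^{-1}\Phi^{\mathsf T}=(I-A)^{-1}\Phi^{\mathsf T}C^{-1},\qquad sC^{-1}=I-\Phi AW^{-1}\Phi^{\mathsf T},$$
and likewise for $C_\circ$. Consequently, on $\mathcal G$, the function $Z$ is $O(1)$-Lipschitz with respect to
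$$\|\Phi-\Phi'\|+\|p-p'\|_\infty+|\sigma-\sigma'|+\big(\|w-w'\|+\|h-h'\|\big)/\sqrt N.\tag{18}$$

*Step 2, fixed parameters.* Here $o(1)$ denotes convergence to zero in probability as $d\to\infty$, uniformly in the deterministic parameters. We first use the standard leave-one-column-out argument, cf. [13].

Let $C_j$ be $C$ without column $\phi_j$, and let $p_j$ be the value of $p$ on the block of that column. For $l=1,2$, put $m_l=\operatorname{tr}C^{-l}/N$ and $q_{jl}=\phi_j^{\mathsf T}C_j^{-l}\phi_j$. The matrix $C_j\succeq s_0I$ is independent of $\phi_j$. Gaussian tail bounds and eigenvalue interlacing therefore give $\max_j|q_{jl}-m_l|=o(1)$.

By the Sherman–Morrison formula, row $j$ of $W^{-1}\Phi^{\mathsf T}$ is
$$\frac{\phi_j^{\mathsf T}C_j^{-1}}{1-p_j+p_jq_{j1}}.\tag{19}$$
The identity $\operatorname{tr}(C^{-1}C)=N$ becomes
$$1=sm_1+\frac1N\sum_j\frac{p_jq_{j1}}{1-p_j+p_jq_{j1}} .$$
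Each summand increases with $q_{j1}$, and $1=s+\frac1N\sum_jp_j$. Hence $m_1=1+o(1)$, and (19) shows that the left side of (a) is $o(N)$.

The squared norms of the rows (19) are $m_2+o(1)$. The identity $\operatorname{tr}(C^{-2}C)=Nm_1$ then gives $m_1=\omega m_2+o(1)$, so $m_2=\nu+o(1)$. The same conclusions hold for $\Phi_\circ$, because $k/N\le1/d$.

Next, $e\sim\mathrm N(0,I)$ is independent of $\Phi_\circ$. Put $\tilde u=C_\circ^{-1}e$. Let $\tilde\xi$ be $W_\circ^{-1}\Phi_\circ^{\mathsf T}e$, padded with zeros at the signal coordinates. Conditioning on $\Phi_\circ$, we find
$$e^{\mathsf T}\tilde u=N(1+o(1)),\qquad\|\tilde u\|^2=N(\nu+o(1)).$$
Each $\|\tilde\xi_i\|^2$ has conditional mean $d(\nu+o(1))$. Its conditional variance is $O(d)$ whenever $\|W_\circ^{-1}\Phi_\circ^{\mathsf T}\|=O(1)$. Thus the left side of (c) is $o(N)$, and so is that of (b) when evaluated at $(\tilde u,\tilde\xi)$.

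The pair $(\tilde u,\tilde\xi)$ solves (17), except for the residual $r=\Pi\Phi^{\mathsf T}\tilde u-h$ in the second equation. Given $e$ and $\Phi_\circ$, the matrix $\Phi\Pi$ has mean $eh^{\mathsf T}/N$ and independent rows with covariance at most $\Pi/N$. Hence $r$ has conditional mean $(e^{\mathsf T}\tilde u/N-1)h$ and total conditional variance at most $k\|\tilde u\|^2/N$. It follows that $\|r\|=o(\sqrt N)$.

Since $\xi-\tilde\xi=sW^{-1}r$, both $\|\xi-\tilde\xi\|$ and $\|u-\tilde u\|$ are $o(\sqrt N)$. Therefore $Z=o(1)$.

*Step 3, uniformity.* Fix $(p,h,\sigma)$. By (18), $Z$ is an $O(N^{-1/2})$-Lipschitz function of the standard Gaussian vector $(\sqrt N\Phi,w)$ on $\mathcal G$. Extend it to the whole space with the same Lipschitz constant. By Step 2, its median tends to zero. Gaussian concentration [12] gives $\Pr(\mathcal G,\ Z>\varepsilon/2)\le e^{-\Omega(N)}$ for large $d$.

The parameters $(p,h,\sigma)$ have a net of any fixed accuracy in (18) with $e^{O(K)}$ points. A union bound completes the proof. ∎

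### B. Proof of Lemma 2

Let $\varepsilon<1$. We prove the bound $7\varepsilon N$, which suffices.

Assign to each column of $\Phi$ the variance of its block. Append an independent $N\times N$ matrix $\Psi$ with $\mathrm N(0,1/N)$ entries, and assign $\theta_0$ to its columns. Sort all columns by decreasing variance, keeping each block together and in its fixed internal order. Let $X$ consist of the first $N$ columns, with variances $t_1\ge\dots\ge t_N>0$. Note that $t_N\geq\theta_0$.

Let $\bar\zeta\in(\zeta/4,\zeta]$ be an integer power of $4$. Define the *level* $\ell_j\in\mathbb Z$ by
$$4^{-\ell_j-1}\bar\zeta<t_j\le4^{-\ell_j}\bar\zeta .$$
For a large constant $\ell_0$, let $\Lambda$ be the sum of those $\ell_j$, $j\le N$, that are at least $\ell_0$.

*Step 1, $\Lambda\le\varepsilon N$.* We combine a net with a small-ball estimate, as is usual for smallest singular values [14]. We may assume that $\ell:=\ell_N\ge\ell_0$.

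Let $J$ be the set of blocks of $\Phi$ with variance greater than $t_N$, so that $|J|d<N$. Let $U\subseteq J$ consist of those with level below $\ell_0$. A *pattern* specifies $U$, $J$, the levels $\ell_i$ of the blocks in $J\setminus U$, and $\ell$. It determines
$$\Lambda=d\sum_{i\in J\setminus U}\ell_i+(N-|J|d)\,\ell.\tag{20}$$

Fix a pattern, and suppose that some $\theta$ realizes it. Put
$$\tilde\Phi=[\Phi,\ w/\sqrt N],\qquad z=(x-\hat x,\ \sqrt N\sigma)/\sqrt{N\bar\zeta}.$$
By (2),
$$\theta_0\|u\|^2+\sum_{i\ge1:\ \theta_i>0}\|\hat x_i\|^2/\theta_i\le2N.\tag{21}$$
Since $y-\Phi\hat x=\theta_0u$, we have $\|\tilde\Phi z\|\le2^{1-\ell}$.

Let $\Gamma$ project onto the orthogonal complement of the non-signal columns in $U$. Its rank is
$$m=N-|U|d+|U\cap S|\le\Lambda/\ell_0+K .$$
Obtain $z'$ from $z$ by setting the coordinates of these columns to zero. Then $\|\Gamma\tilde\Phi z'\|\le2^{1-\ell}$. The signal coordinates and the last coordinate of $z'$ together have norm in $[1,2)$.

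By (21), $z'$ is the sum of the following three vectors.

- The vector $(x_{U^c},\sqrt N\sigma)/\sqrt{N\bar\zeta}$, whose norm is at most $4$. Its direction is fixed and $\sqrt{\bar\zeta}$ is a power of $2$. Up to an error $2^{-\ell}$, it therefore takes at most $\ell+4$ values.
- A vector in $\sqrt6$ times an ellipsoid. The semi-axes are $1$ on the signal coordinates of $U$, and $2^{-\ell_i}$ on each block $i\in J\setminus U$.
- A vector of norm at most $2^{1-\ell}$, which comes from $\hat x_{J^c}$.

By volume comparison and (20), the ellipsoid has a $2^{-\ell}$-net with $e^{O(m)}2^{\ell m-\Lambda}$ points. Thus $z'$ is within $O(2^{-\ell})$ of a point $z^\dagger$ in a deterministic set of size $(\ell+4)e^{O(m)}2^{\ell m-\Lambda}$. For large $\ell_0$, and on the event $\|\tilde\Phi\|=O(1)$, this point satisfies
$$\|z^\dagger\|\ge1/2,\qquad\|\Gamma\tilde\Phi z^\dagger\|=O(2^{-\ell}).$$

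The vector $\tilde\Phi z^\dagger$ is Gaussian and independent of $\Gamma$. For a fixed $z^\dagger$, the last event therefore has probability at most $e^{O(m)}(N/m)^{m/2}2^{-\ell m}$. Using $\ln(N/m)\le\varepsilon N/(4m)+\ln(4/\varepsilon)$ and choosing $\ell_0=\ell_0(\alpha,\varepsilon)$ large, we bound the probability of the pattern by
$$(\ell+4)\,e^{O(m)}(N/m)^{m/2}\,2^{-\Lambda}\le(\ell+4)\,e^{\varepsilon N/8+O(K)}\,2^{-3\Lambda/4}.$$

By (20), $\Lambda\ge\ell+\sum_{i\in J\setminus U}\ell_i$. The sum of $(\ell+4)2^{-\Lambda/4}$ over all patterns is thus $e^{O(K)}$. Hence the patterns with $\Lambda>\varepsilon N$ have total probability at most $e^{\varepsilon N/8+O(K)}2^{-\varepsilon N/2}$. This is $e^{-\Omega(N)}$ for large $d$.

With $\beta'=\varepsilon4^{-\ell_0}$, we conclude that
$$\sum_{j\le N}\ln(1+\beta'\bar\zeta/t_j)\le\varepsilon N+2\Lambda\le3\varepsilon N.\tag{22}$$

*Step 2, the square matrix $X$.* There are $e^{O(K)}$ possible column sets for $X$. Fix one, and put $D=N!/N^N$. The Cauchy–Binet formula gives
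$$\mathbb E\det(XX^{\mathsf T}+\varepsilon^2I)=D\sum_{j=0}^N\binom Nj\frac{(N\varepsilon^2)^j}{j!}\le De^{2\varepsilon N}.$$

Moreover, $\det(XX^{\mathsf T})/D$ is distributed as $\prod_{j\le N}(Y_j/j)$, where the $Y_j$ are independent chi-square variables with $j$ degrees of freedom. Since $\mathbb E(Y_j/j)^{-1/4}=1+O(1/j)$, the moment of order $-1/4$ of this product is $N^{O(1)}$. Two applications of Markov's inequality and a union bound show that, for long blocks, every possible $X$ satisfies
$$\ln\det\big(I+\varepsilon^2(XX^{\mathsf T})^{-1}\big)\le4\varepsilon N.\tag{23}$$

*Step 3, combination.* On the event $\|\Psi\|\le3$, we have $9C\succeq X\operatorname{diag}(t)X^{\mathsf T}$.

Horn's inequality [15, Theorem 3.3.14] states that the ordered singular values of square matrices obey $\sum_jf(s_j(HH'))\le\sum_jf(s_j(H)s_j(H'))$ whenever $f(e^r)$ is increasing and convex in $r$. Taking $f(z)=\ln(1+z^2)$ gives
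$$\det\big(I+(HH')^{\mathsf T}HH'\big)\le\det(I+H^{\mathsf T}H)\,\det(I+H'^{\mathsf T}H').$$
Apply this with $H=(\beta'\bar\zeta)^{1/2}\operatorname{diag}(t)^{-1/2}$ and $H'=\varepsilon X^{-1}$. For $\beta=\beta'\varepsilon^2/36$, (22) and (23) yield $\ln\det(I+\beta\zeta C^{-1})\le7\varepsilon N$. ∎

### C. Proof of Theorem 2

Condition on $y$ and rescale so that $\|y\|=1$. The inactive blocks are independent of $y$. Let $n=\lceil N/d\rceil-1$ and $m=N-nd\in\{1,\dots,d\}$. A greedy packing gives a family $\mathcal T$ of $e^{\Omega(N)}$ sets of $n$ inactive blocks, such that $|T\setminus T'|=\Omega(N)$ for distinct members.

*Step 1, many sets almost interpolate.* Let $\mathcal A_T$ be the event that the squared distance of $y$ from the span of $\Phi_T$ is at most $N^{-40}$. This squared distance has a $\mathrm{Beta}(m/2,(N-m)/2)$ law. Hence $\pi=\Pr(\mathcal A_T)\ge N^{-O(1)}$.

For $T\ne T'$, condition on the blocks in $T\cap T'$, and let $\varrho$ be the squared distance of $y$ from their span. Then $\mathcal A_T$ and $\mathcal A_{T'}$ are independent. Each has probability $\Pr(Y\le N^{-40}/\varrho)$, where $Y\sim\mathrm{Beta}(m/2,d|T\setminus T'|/2)$.

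Except with probability $e^{-\Omega(N^{1/3})}$, $\varrho$ is within a factor $1\pm N^{-1/3}$ of its mean. Also, $\Pr(Y\le\lambda t)\le\lambda^{m/2}\Pr(Y\le t)$ for $\lambda\ge1$. Therefore $\Pr(\mathcal A_T\cap\mathcal A_{T'})=(1+o(1))\pi^2$. By Chebyshev's inequality, at least $\pi|\mathcal T|/2$ of the events occur, with probability tending to one.

*Step 2, most of these sets are nondegenerate.* Let $z=\Phi_T^\dagger y$, and let $V$ be an orthonormal basis of the complement of the span of $\Phi_T$. Given $y$ and this span, the following hold with probability $1-o(1)$:
$$s_{\min}(\Phi_T)\ge N^{-3},\qquad\min_{i\in T}\|z_i\|\ge N^{-3}\|z\|,\qquad\min_{j\notin T}s_{\min}(V^{\mathsf T}\Phi_j)\ge N^{-3}.\tag{24}$$

To see this, note that the singular values of $\Phi_T$ are independent of its span, and that the direction of $z$ is uniform. The rows of $V^{\mathsf T}\Phi_j$ are conditionally independent Gaussian vectors with covariance at least $I/(N(1+\mathrm{SNR}))$. The smallest singular value of $r$ vectors is at least $r^{-1/2}$ times the least distance of one of them from the span of the others. Scalar small-ball bounds and a union bound now give (24).

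By Markov's inequality, $e^{\Omega(N)}$ sets satisfy both $\mathcal A_T$ and (24), with probability tending to one.

*Step 3, each such set carries a local maximum.* Put $b_i=\|z_i\|^2/d=\Omega(N^{-6})$. Consider the region in which $\theta_i\in[b_i/2,2b_i]$ for $i\in T$, while the other variances, including $\theta_0$, have sum $t\in(0,N^{-20}]$.

Write $C=C_T+H$, where $C_T$ is the contribution of $T$. The nonzero eigenvalues of $C_T$ are $\Omega(N^{-12})$. Moreover, $\|H\|=O(t)$ and $H_\perp=V^{\mathsf T}HV\succeq tN^{-6}I$.

Factor the Gaussian density into that of $y_\perp=V^{\mathsf T}y$ and the conditional density of the remaining component. The conditional covariance is $C_T$ up to a relative error $O(N^{-8})$. The conditional mean has norm $O(N^6)\|y_\perp\|=O(N^{-14})$. Hence, uniformly in the region,
$$L=\text{const}+d\sum_{i\in T}\Big(\ln\theta_i+\frac{b_i}{\theta_i}\Big)+\ln\det H_\perp+y_\perp^{\mathsf T}H_\perp^{-1}y_\perp+o(1).$$

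Almost surely $y_\perp\ne0$, so $L\to\infty$ as $t\to0$. Thus $L$ has a minimizer in the region.

- The minimizer has no $\theta_i\in\{b_i/2,2b_i\}$, since moving to $b_i$ would lower $L$ by at least $0.19d-o(1)$.
- It does not have $t=N^{-20}$. There, the two terms involving $H_\perp$ sum to at least $-26m\ln N$, whereas the choice $\theta_0=t=N^{-40}$ gives at most $1-40m\ln N$.

The minimizer is therefore a local minimum of $L$ on $\mathbb R_+^{K+1}$. Different sets give different minima, because $b_i/2>N^{-20}$.

At this point, $\theta_0\le N^{-20}$. Stationarity and (2) give $\|\hat x_S\|^2\le tN\le N^{-19}$. The claim follows on undoing the rescaling, since $\|y\|^2=O(N\sigma^2)$ with probability tending to one. ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[2] Z. Zhang and B. D. Rao, "Extension of SBL algorithms for the recovery of block sparse signals with intra-block correlation," *IEEE Trans. Signal Process.*, vol. 61, no. 8, 2013.

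[3] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[4] D. Shutin, T. Buchgraber, S. R. Kulkarni, and H. V. Poor, "Fast variational sparse Bayesian learning with automatic relevance determination for superimposed signals," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[5] J. Möderl, E. Leitinger, B. H. Fleury, F. Pernkopf, and K. Witrisal, "Fast variational block-sparse Bayesian learning," arXiv:2306.00442.

[6] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

[7] A. Aravkin, J. V. Burke, A. Chiuso, and G. Pillonetto, "Convex vs non-convex estimators for regression and sparse estimation: The mean squared error properties of ARD and GLasso," *J. Mach. Learn. Res.*, vol. 15, 2014.

[8] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. Roy. Statist. Soc. B*, vol. 79, no. 4, 2017.

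[9] L. H. Dicker and M. A. Erdogdu, "Maximum likelihood for variance estimation in high-dimensional linear models," in *Proc. AISTATS*, 2016.

[10] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[11] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[13] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, no. 2, 1995.

[14] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Commun. Pure Appl. Math.*, vol. 62, no. 12, 2009.

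[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.
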